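# Sharp Noise Budgets for Accelerated Power Methods with Applications to Variable-Precision PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated Noisy Power Method finds a leading eigenvector to precision $\varepsilon$ when every matrix-vector product has error $O(g\varepsilon)$, where $g$ is the eigengap. We ask which *lists* of error bounds $\delta_1\le\delta_2\le\cdots$ suffice, when errors are adversarial and the algorithm decides where to spend each entry. For the top eigenvector and a warm start, we answer this up to absolute constants. With $\ell\asymp\log(1/\varepsilon)$, the conditions are
$$\delta_m\lesssim g\,\varepsilon^{\Theta(1/m)}\quad(m\le\ell),\qquad\qquad \ell^2\sum_{m\ge\ell}\frac{\delta_m}{m^3}\lesssim g.$$
We prove sufficiency with a new momentum method, and necessity for all span methods with continuous coefficients. Thus only $O(1)$ products need error $O(g\varepsilon)$, and acceleration survives when most products have error comparable to the norm of the matrix. The sufficiency result extends to top-$k$ PCA from a random start, with logarithmic losses. We also determine the optimal total cost when precision has a price.

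## 1. Introduction

**Table 1.** Top eigenvector from a warm start. Here $\lambda\asymp\|A\|$, $\Delta=g/\lambda$, $\ell\asymp\log(1/\varepsilon)$, and $\delta_m$ is the $m$-th smallest noise level. Total precision is $\sum_m(1+\log(\lambda/\delta_m))$, summed over the products used.

| | Products | Noise condition | Total precision |
|---|---|---|---|
| Hardt & Price (2014) | $O(\ell/\Delta)$ | all $\delta_m\lesssim g\varepsilon$ | $O(\frac{\ell}{\Delta}\log\frac1{\Delta\varepsilon})$ |
| Aguié et al. (2026) | $O(\ell/\sqrt\Delta)$ | all $\delta_m\lesssim g\varepsilon$ | $O(\frac{\ell}{\sqrt\Delta}\log\frac1{\Delta\varepsilon})$ |
| **This paper** | $O(\ell/\sqrt\Delta)$ | (2) and (3), both tight | $\Theta(\frac{\ell}{\sqrt\Delta}+\ell\log\ell)$ |

Many algorithms for Principal Component Analysis (PCA) see their input $A\succeq0$ only through inexact products $x\mapsto Ax+\xi$. Aguié, Even and Massoulié (2026) proved that the Accelerated Noisy Power Method (ANPM) tolerates as much adversarial noise as the plain power method. They also showed that ANPM can fail if the noise on all products is raised by a constant factor.

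In applications, however, noise is set product by product, through a number of gossip rounds, samples or bits. Tightness of a common noise level does not tell us how many products must meet it. We therefore ask:

*Given a collection of products with prescribed, unequal noise levels, when can they be combined to compute the leading eigenvector?*

A natural guess comes from hiding a hard matrix of norm $\delta$ below the noise. This shows that about $\ell\sqrt{\delta/g}$ products must have noise less than $\delta$, and suggests the condition $\delta_m\lesssim g(m/\ell)^2$. The guess is almost right, but the deficits at different scales add up. The correct condition bounds their sum.

### 1.1 Related Work

**Noisy power methods.** Hardt & Price (2014) analyzed the power method under adversarial noise. Momentum was studied by Mai & Johansson (2019) and Xu (2023). The strongest guarantee we know is that of Aguié et al. (2026), which imposes a bound of order $g\varepsilon$ at every step.

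**Variable precision.** Inexact Krylov methods loosen the tolerance as the residual falls (Simoncini & Szyld, 2003; Simoncini, 2005). Iterative refinement and residual-based filtering combine accurate residuals with inexpensive inner products (Carson & Higham, 2018; Kodali et al., 2025). Van Dessel & Glineur (2024) and Ardestani-Jaafari et al. (2026) optimize accuracy schedules within the error bounds of given first-order methods. We know of no earlier characterization of the feasible schedules.

**Two accuracy levels.** The closest result is due to Garber et al. (2017). They use a fixed symmetric $\delta$-approximation of $A$ as a preconditioner and need $\tilde O(\sqrt{\delta/g})$ exact products. Gradient sliding gives a similar separation (Lan & Ouyang, 2022). Nesting such reductions loses at least a constant factor per level. We need arbitrarily many levels with bounded total loss, and our errors need not be fixed, linear or symmetric.

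**Techniques.** Our solver combines Nesterov's iteration with one-sided interpolating wavelets (cf. Donoho, 1992). Nested differences also appear in variance reduction (Zhou et al., 2018), and several momentum time scales in Lucas et al. (2019). The analysis is a small-gain argument (cf. Lessard et al., 2016) with a multilevel norm estimate in the style of Bramble et al. (1990). The lower bound uses the separation argument behind the Kalman–Yakubovich–Popov lemma (Rantzer, 1996) and Carleman's method for subharmonic functions.

### 1.2 Our Contributions

**(i)** We give an algorithm that succeeds under the two conditions in the abstract (Theorem 2.2).

**(ii)** We prove that both conditions are necessary for continuous span methods (Theorem 2.3). Arbitrary deterministic algorithms can gain at most a factor $O(\log(1/\Delta))$ in the second one (Proposition 2.4).

**(iii)** We derive optimal costs for logarithmic and power-law prices of precision, and extend the algorithm to top-$k$ PCA (Section 3).

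### 1.3 Notations

The eigenvalues of $A\succeq0$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $u$ is a unit top eigenvector. The angle between the lines through $u$ and $v$ is $\theta(v)$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants. For a sequence $f$, we write $(\nabla_hf)_t=f_t-f_{t-h}$.

### 1.4 Noise Budgets

Fix known numbers $0<g\le\lambda$ and let $\Delta=g/\lambda$.

**Definition 1.1.** An *instance* is a matrix $A\succeq0$ of any dimension with $\lambda-g/2\le\lambda_1\le\lambda$ and $\lambda_2\le\lambda-g$, together with a unit vector $v_0$ with $\tan\theta(v_0)\le1$. A *product at level $\delta$* answers a query $x$ with $Ax+\xi$, where an adversary chooses $\xi$ subject to $\|\xi\|\le\delta\|x\|$.

**Definition 1.2.** A *budget* is a list $0\le\delta_1\le\dots\le\delta_N\le\lambda$. It allows one product at each listed level, in any order. We set $\delta_m=\lambda$ for $m>N$, since a product at level $\lambda$ may be answered by zero, and define
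$$\mathcal S_\ell=\ell^2\sum_{m\ge\ell}\frac{\delta_m}{m^3}.$$
An algorithm *reaches precision $\varepsilon$* if, for every instance and adversary, it returns $v\ne0$ with $\tan\theta(v)\le\varepsilon$.

**Definition 1.3.** A *continuous span method* spends its budget in an order fixed in advance. Each query, and the output, is a linear combination of $v_0$ and the previous answers. The coefficients are continuous functions of the Gram matrix of these vectors, defined on all positive semidefinite matrices. The method is *linear* if the coefficients are constant.

Linear methods may have unlimited memory and time-varying coefficients. They include single-vector ANPM once its normalization is dropped.

## 2. The Multirate Momentum Method

The main component is a solver for $(B+\mu I)o=r$, where $0\preceq B\preceq LI$. We describe it after rescaling to $L=1$. It runs for $T=2^J$ steps and uses products at level $\sigma_j$ only once every $2^j$ steps, for $0\le j<J$.

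Let $(\Pi_jx)_t$ be the value at $t$ of the cubic that interpolates the sequence $x$ at the last four multiples of $2^j$ not exceeding $t$. If $x_t=0$ for $t\le0$, then
$$x_t=\sum_{j<J}(\Pi_jx-\Pi_{j+1}x)_t\qquad(0\le t<T).$$
We multiply the $j$-th summand by $B$ at level $\sigma_j$. The resulting errors are driven by oscillations of period about $2^j$, which we damp with a moving average on that time scale.

Let $\kappa\ge2$ be a large absolute constant and $c_0\le1$ a small one. Set
$$w_0=\frac\kappa T,\qquad \eta_j=\frac{4^j\sigma_j}{c_0}\quad(j<J),\qquad M(w)=1+\sum_{j=0}^J\frac{\eta_j}{1+2^jw},$$
where $\eta_J$ is determined by $w_0^2M(w_0)=(1-w_0^2)\mu$.

> **Algorithm 1: Multirate solver.** All sequences vanish for $t<0$. For $t=0,\dots,T-1$:
>
> 1. Set $x_t=2p_{t-1}-p_{t-2}$.
> 2. For each $j<J$ with $2^j\mid t$, write $(\Pi_jx-\Pi_{j+1}x)_s=\sum_{i=0}^3b_i\big(\frac{s-t}{2^j}\big)^i$ on the block $t\le s<t+2^j$. Multiply each $b_i$ by $B$ at level $\sigma_j$. On this block, let $y^{(j)}$ be the cubic with the four answers as coefficients.
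> 3. Solve $a_t+\sum_{j\le J}\eta_j\bar a_{j,t}=r-\sum_{j<J}y_t^{(j)}$ for $a_t$, where $\bar a_{j,t}=\frac{a_t+2^j\bar a_{j,t-1}}{1+2^j}$.
> 4. Set $p_t=x_t+a_t$.
>
> Return $o=\sum_{t<T}w_0(1-w_0)^t\chi_tx_t$, where $\chi_t=\min\{1,(2-2t/T)_+\}$.

The vectors $b_i$ depend only on iterates already computed, and step 3 is a scalar division.

**Proposition 2.1.** *There is an absolute constant $C_0$ such that, if $T\ge C_0$ and*
$$\mu\ge\frac{C_0}{T^2}\Big(L+\sum_{j<J}4^j\sigma_j\Big),\tag{1}$$
*then Algorithm 1 returns $o$ with $\|(B+\mu I)o-r\|\le\|r\|/100$ against every adversary. It uses $4T/2^j$ products at level $\sigma_j$.*

### 2.1 Main Result

We use the solver inside preconditioned inverse iteration (Neymeyr, 2001). Take $B=\lambda I-A$, $\mu=g/2$ and $D=(B+\mu I)/\mu$. Let $\mathrm{Res}(r)$ be $\mu$ times the output of Algorithm 1, so that $\|D\,\mathrm{Res}(r)-r\|\le\|r\|/100$. Let $b(i)$ be the largest power of two dividing $i$, and let $i^-=i-b(i)$.

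> **Algorithm 2: Multirate Momentum Method.** Write $\mathrm{nor}(v)=v/\max\{\|v\|,1/4\}$. Set $v_1=\mathrm{nor}(\mathrm{Res}(v_0))$. For $i=1,\dots,n-1$:
>
> 1. Estimate $Av_i$ with one product. If $i^-=0$, query $v_i$. Otherwise query $v_i-v_{i^-}$ and add the stored estimate of $Av_{i^-}$.
> 2. Form the corresponding estimate $\tilde s_i$ of $Dv_i$, and set $v_{i+1}=\mathrm{nor}\big(v_i-\mathrm{Res}((I-v_iv_i^\top)\tilde s_i)\big)$.
>
> Return $v_n$.

This is a continuous span method.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$ and $\ell=\lceil50\log(2/\varepsilon)\rceil$. Suppose that the budget satisfies*
$$\delta_m\le cg\max\{\varepsilon,e^{-\ell/m}\}\qquad(1\le m\le\ell),\tag{2}$$
$$\mathcal S_\ell\le cg.\tag{3}$$
*Then Algorithm 2, with the allocation of Appendix A.2, reaches precision $\varepsilon$.*

**Number of products.** The padding $\delta_m=\lambda$ contributes about $\lambda\ell^2/N^2$ to $\mathcal S_\ell$. The accelerated count $N\asymp\ell/\sqrt\Delta$ is therefore part of (3). The constant budget $\delta_m\asymp g\varepsilon$ of ANPM is one admissible choice.

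**Noise conditions.** Condition (2) demands level $O(g\varepsilon)$ of only $O(1)$ products. For $N=\lceil C\ell/\sqrt\Delta\rceil$ with $C$ large, the budget
$$\delta_m=\lambda(m/N)^3e^{-\ell/m}\qquad(m\le N)\tag{4}$$
satisfies (2), and has $\mathcal S_\ell\le2\lambda\ell^2/N^2\le cg$. In this budget, 99% of the products have level $\Omega(\lambda)$, whatever $\Delta$ and $\varepsilon$ are.

**Computational complexity.** Algorithm 1 stores $O(J)$ vectors and performs $O(J)$ vector operations per step. For (4), $J=O(\log(2/\Delta))$.

**Proof sketch.** The full proof is in Appendix A. The solver is a discrete oscillator, and its $j$-th moving average acts as a damper of mass $\eta_j$. Mass of order $4^j\sigma_j$ absorbs the noise from level $j$. Different levels are almost orthogonal in a fractional Sobolev norm in time, so their number causes no loss. An oscillator of total mass $L+\sum_j4^j\sigma_j$ resolves shifts of the size in (1), and this sum is the dyadic form of (3).

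### 2.2 Lower Bounds, Tightness of the Budget Conditions

In this subsection, $\Delta\le1/20$, $\varepsilon\le1/4$ and $\ell=\lceil\log(1/\varepsilon)\rceil$. Let $K(\delta)$ be the number of budget entries strictly below $\delta$.

**Theorem 2.3 (Tightness of (2) and (3)).** *There is an absolute constant $C$ such that, if a continuous span method reaches precision $\varepsilon$, then its budget satisfies*
$$\delta_m\le Cg\,\varepsilon^{1/m}\quad(1\le m\le\ell)\qquad\text{and}\qquad\mathcal S_\ell\le Cg.$$

For any fixed $\alpha>0$, the tail $\delta_m=\min\{\lambda,\alpha g(m/\ell)^2\}$ is therefore infeasible for these methods once $\Delta$ is small enough. In contrast, the tail $\min\{\lambda,\alpha g(m/\ell)^2/\log^2(3m/\ell)\}$ has $\mathcal S_\ell\lesssim\alpha g$ for every $\Delta$.

The next bound holds without restrictions on the queries or their order.

**Proposition 2.4.** *If any deterministic algorithm reaches precision $\varepsilon$, then $K(\delta)\gtrsim\ell\sqrt{\delta/g}$ for $2g\le\delta\le\lambda$. Consequently $\mathcal S_\ell\lesssim g\log(1/\Delta)$.*

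The proofs are in Appendix B. The main step for Theorem 2.3 concerns the polynomial that the method applies in the absence of noise. If it takes a large value at many points near the spectrum, the adversary can turn these points into eigenvalues, using a perturbation that vanishes on every accurate query. Most such points must therefore stay away from the spectrum. This slows the growth of the polynomial at every scale.

## 3. Application to Variable-Precision PCA

### 3.1 Optimal Cost of Precision

Suppose that each product has a price depending on its level. Logarithmic prices model bits or gossip rounds. Power-law prices model sampling or discretization.

**Corollary 3.1.** *In the setting of Section 2.2, the least total price at which a continuous span method reaches precision $\varepsilon$ is as follows.*

*(a) For the price $1+\log(\lambda/\delta)$, it is $\Theta(\ell/\sqrt\Delta+\ell\log\ell)$.*

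*(b) For the price $(\lambda/\delta)^a$, with fixed $a>0$ and $\varepsilon=1/4$, it is*
$$\Theta(\Delta^{-1/2})\ \text{ if }a<\tfrac12,\qquad \Theta\big(\Delta^{-1/2}\log^{3/2}\tfrac1\Delta\big)\ \text{ if }a=\tfrac12,\qquad\Theta(\Delta^{-a})\ \text{ if }a>\tfrac12.$$

In (b), the constant budget of ANPM costs $\Theta(\Delta^{-1/2-a})$. For $a>1/2$, our entire computation costs as much as $O(1)$ products of ANPM.

### 3.2 Several Eigenvectors from a Random Start

We now drop the assumptions on $A$ and $v_0$ in Definition 1.1, and keep the definition of $\mathcal S_\ell$. Let $\theta_k(X)$ be the largest principal angle between the range of $X$ and the top-$k$ eigenspace.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $A\succeq0$ be $d\times d$, with known bounds $\lambda_{k+1}\le\lambda-g$, $\lambda_k\ge\lambda$ and $\lambda_1\le\bar\lambda$. For $\varepsilon,p\in(0,1)$, put $q=\lceil C\log\frac{2d\bar\lambda}{g\varepsilon p}\rceil$ and $\ell=16kq^3$. If $\delta_\ell\le ge^{-2q}$ and $\mathcal S_\ell\le cg$, then a randomized algorithm returns $X\in\mathbb R^{d\times k}$ with orthonormal columns and $\sin\theta_k(X)\le\varepsilon$, with probability at least $1-p$.*

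Thus $\tilde O(k/\sqrt\Delta)$ single-vector products suffice. Only $\tilde O(k)$ of them need the small level $ge^{-2q}$, and most may have level $\Omega(\lambda)$. Appendix C proves both results of this section.

## 4. Conclusion

For continuous span methods, conditions (2) and (3) describe, up to constants, all budgets that allow a warm start to be refined. We do not know whether discontinuous or randomized algorithms can improve on (3), or whether the logarithmic losses in Theorem 3.2 are needed. Our constants are not optimized, and we make no claim about practical performance.

## References

- Aguié, P., Even, M., Massoulié, L. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. ICML, 2026. arXiv:2602.03682.
- Allen-Zhu, Z., Li, Y. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS, 2016.
- Ardestani-Jaafari, A., Hare, W., Huang, Z. Cost-aware iteration allocation for sequential multi-fidelity first-order optimization. arXiv:2610.14295, 2026.
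- Bramble, J., Pasciak, J., Xu, J. Parallel multilevel preconditioners. Math. Comp., 1990.
- Carson, E., Higham, N. Accelerating the solution of linear systems by iterative refinement in three precisions. SIAM J. Sci. Comput., 2018.
- Donoho, D. Interpolating wavelet transforms. Technical report, Stanford, 1992.
- Garber, D., Shamir, O., Srebro, N. Communication-efficient algorithms for distributed stochastic principal component analysis. ICML, 2017.
- Halko, N., Martinsson, P.-G., Tropp, J. Finding structure with randomness. SIAM Review, 2011.
- Hardt, M., Price, E. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.
- Kodali, N., Ramakrishnan, K., Motamarri, P. Residual-based Chebyshev filtered subspace iteration for sparse Hermitian eigenvalue problems tolerant to inexact matrix-vector products. Preprint, 2025.
- Lan, G., Ouyang, Y. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.
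- Lessard, L., Recht, B., Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
- Lucas, J., Sun, S., Zemel, R., Grosse, R. Aggregated momentum: Stability through passive damping. ICLR, 2019.
- Mai, V., Johansson, M. Noisy accelerated power method for eigenproblems with applications. IEEE Trans. Signal Process., 2019.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Neymeyr, K. A geometric theory for preconditioned inverse iteration I. Linear Algebra Appl., 2001.
- Rantzer, A. On the Kalman–Yakubovich–Popov lemma. Systems Control Lett., 1996.
- Sankar, A., Spielman, D., Teng, S.-H. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.
- Simoncini, V. Variable accuracy of matrix-vector products in projection methods for eigencomputation. SIAM J. Numer. Anal., 2005.
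- Simoncini, V., Szyld, D. Theory of inexact Krylov subspace methods and applications to scientific computing. SIAM J. Sci. Comput., 2003.
- Van Dessel, G., Glineur, F. Optimal inexactness schedules for tunable oracle-based methods. Optim. Methods Softw., 2024.
- Xu, Z. On the accelerated noise-tolerant power method. AISTATS, 2023.
- Zhou, D., Xu, P., Gu, Q. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## A. Proofs of the Upper Bounds in Section 2

### A.1 Proof of Proposition 2.1

Rescale to $L=1$. Implicit constants below do not depend on $\kappa$ or $c_0$. Take $C_0=4\kappa^2/c_0$. Then $w_0\le1/2$, and (1) gives $w_0^2(1+\sum_{j<J}\eta_j)\le\mu/4$. The definition of $\eta_J$ yields $w_0^2\eta_J/(1+\kappa)\ge\mu/2$. Hence
$$\mu\le2\kappa\eta_J/T^2,\qquad |M(w)|\le2\eta_J\quad\text{for }\operatorname{Re}w\ge0.\tag{5}$$

Let $e^{(j)}=y^{(j)}-B(\Pi_jx-\Pi_{j+1}x)$ on $[0,T)$, extended by zero, and let $e=\sum_je^{(j)}$. For the analysis, continue the recurrence past time $T$ with exact products. The right side of step 3 is then $f_t-Bx_t$, where $f_t=r-e_t$ for $t\ge0$.

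**Step 1: the transfer function.** Write $\hat x(z)=\sum_tx_tz^t$ and $w=1-z$. The recurrence gives $\hat x=(1-w^2)\hat p$, $\hat a=w^2\hat p$ and $M(w)\hat a=\hat f-B\hat x$. Therefore
$$\hat x=(1-w^2)\mathcal D^{-1}\hat f,\qquad\mathcal D=w^2M(w)I+(1-w^2)B.$$
If $|z|<1$, then $\operatorname{Re}w>0$ and $|1-w^2|\le3$. For each eigenvalue $b\in[0,1]$ of $B$,
$$\operatorname{Re}\frac{w^2M(w)+(1-w^2)b}{w}=(1-b)\operatorname{Re}w+b\operatorname{Re}\frac1w+\sum_j\eta_j\frac{\operatorname{Re}w+2^j|w|^2}{|1+2^jw|^2}.$$
All terms are nonnegative. Keeping only those with $2^j|w|^2$ gives
$$\|\mathcal D^{-1}\|\le\frac1\Theta,\qquad\Theta=\sum_{j=0}^J\frac{\eta_j}{4^j}\psi(2^j|w|),\qquad\psi(y)=\frac{y^3}{(1+y)^2}.\tag{6}$$
In particular, $\hat x$ is analytic in the unit disc.

Let $\rho=1-1/T$, and let $\oint$ denote the average over $|z|=\rho$. On this circle, $|w|\ge1/T$. Define two norms on sequences:
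$$\|f\|_\rho^2=\sum_t\rho^{2t}\|f_t\|^2=\oint\|\hat f\|^2,\qquad[f]^2=\oint|w|^{1/2}\|\hat f\|^2.$$
We have $\|f\|_\rho\le T^{1/4}[f]$, and $\rho^t\ge1/4$ for $t\le T$. Since $|w|\gtrsim1/T+|\arg z|$, the constant sequence $r$ satisfies $[r]^2=\|r\|^2\oint|w|^{-3/2}\lesssim T^{1/2}\|r\|^2$.

**Step 2: the levels are almost orthogonal.** Let $\alpha_j^2$ be $2^j$ times the sum of the squared norms of the errors in all products at level $\sigma_j$. For every $h\ge1$,
$$\|\nabla_he^{(j)}\|_\rho^2\lesssim\min\{1,h/2^j\}\,\alpha_j^2.$$
For $h\ge2^j$, this follows from $\sum_t\|e_t^{(j)}\|^2\lesssim\alpha_j^2$. For $h<2^j$, only $h$ differences cross each block boundary. Each remaining difference is $O(h/2^j)$ times the largest coefficient error of its block.

Next, $|w|^{1/2}\lesssim\sum_{l=0}^J2^{-l/2}|1-z^{2^l}|^2$ on our circle. If $|w|>1/2$, use the term $l=0$. Otherwise choose $l$ with $y=2^l|w|\in(1/4,1/2]$, and note that $|1-z^{2^l}|\ge y-(e^y-1-y)\ge1/8$. Young's convolution inequality now gives
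$$[e]^2\lesssim\sum_l2^{-l/2}\|\nabla_{2^l}e\|_\rho^2\lesssim\sum_l\Big(\sum_j2^{-|l-j|/4}\,2^{-j/4}\alpha_j\Big)^2\lesssim\sum_j2^{-j/2}\alpha_j^2.\tag{7}$$

**Step 3: the size of the queries.** Put $h=2^j$. The vectors $b_i$ queried at time $t$ are linear combinations of $x_t,x_{t-h},\dots,x_{t-7h}$, with coefficients depending only on the parity of $t/h$. These combinations vanish on cubic sequences. They are therefore bounded combinations of the four differences $(\nabla_h^4x)_{t-sh}$, $0\le s\le3$. With $d=\nabla_h^4x$,
$$\alpha_j^2\lesssim\sigma_j^2\,h\sum_{t\in h\mathbb Z,\ t<T}\|d_t\|^2\lesssim\sigma_j^2\big(\|d\|_\rho^2+h^2\|\nabla_1d\|_\rho^2\big).$$
For the second inequality, square $\|d_t\|\le\|d_s\|+\sum_{t-h<i\le t}\|(\nabla_1d)_i\|$ and sum over $s\in(t-h,t]$.

Let $y=h|w|$. We have $|1-z^h|\le\min\{2,y\}$ and $\min\{1,y\}^8(1+y^2)\lesssim y^{1/2}\psi(y)^2$. By Parseval's identity,
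$$2^{-j/2}\alpha_j^2\lesssim\oint|w|^{1/2}\sigma_j^2\,\psi(2^j|w|)^2\,\|\hat x\|^2.$$
Since $\sigma_j=c_0\eta_j/4^j$, we have $\sum_j\sigma_j^2\psi(2^j|w|)^2\le c_0^2\Theta^2$. Combining this with (6) and (7) gives $[e]\lesssim c_0[f]\le c_0([r]+[e])$. The sequence $e$ has finite support, so for small $c_0$ we can absorb the last term. Thus
$$\|e\|_\rho\lesssim c_0\sqrt T\|r\|,\qquad\|f\|_\rho\lesssim\sqrt T\|r\|.\tag{8}$$

**Step 4: the output.** Let $z_0=1-w_0$. The choice of $\eta_J$ gives $\mathcal D(z_0)=(1-w_0^2)(B+\mu I)$, so
$$(B+\mu I)\,w_0\hat x(z_0)=r-w_0\hat e(z_0).$$
By (8), the last term has norm at most $w_0\sum_{t<T}\|e_t\|\lesssim\kappa c_0\|r\|$.

It remains to treat $w_0\hat x(z_0)-o=\sum_t\gamma_tx_t$, where $\gamma_t=w_0z_0^t(1-\chi_t)$. On $|z|=\rho$, the term $j=J$ in (6) gives $\Theta\ge\eta_J|w|/(4T)$. By (5),
$$\|(B+\mu I)(1-w^2)\mathcal D^{-1}\|=\|I+(\mu(1-w^2)-w^2M)\mathcal D^{-1}\|\lesssim\kappa T|w|.$$
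Hence the partial sums $V_t=\sum_{s\le t}(B+\mu I)x_s$ satisfy $\|V\|_\rho\lesssim\kappa T^{3/2}\|r\|$. The differences $\gamma_{t+1}-\gamma_t$ vanish for $t<T/2$ and are $O(w_0^2z_0^t)$ afterwards. Also $z_0/\rho\le1-(\kappa-1)/T$. Summation by parts and Cauchy–Schwarz give
$$\Big\|(B+\mu I)\sum_t\gamma_tx_t\Big\|\lesssim w_0^2\sqrt{Te^{-\kappa}}\,\|V\|_\rho\lesssim\kappa^3e^{-\kappa/2}\|r\|.$$
The residual is thus $O(\kappa c_0+\kappa^3e^{-\kappa/2})\|r\|$. Choose $\kappa$ large, and then $c_0$ small. ∎

### A.2 Proof of Theorem 2.2

**Lemma A.1.** *Let $\ell\ge1$ and $\mathcal S_\ell\le cg$, with $c<1/32$. Then the budget entries after the $\ell$-th suffice for $\lfloor\ell/8\rfloor$ calls of Algorithm 1, with parameters satisfying $T^{-2}(\lambda+\sum_j4^j\sigma_j)\le32cg$.*

*Proof.* Since $\delta_\ell\le2\mathcal S_\ell<\lambda$, we have $\ell\le N$. Let $J$ be maximal with $2^J\ell\le N$. For $1\le i\le J$, assign the entries with indices in $(2^{i-1}\ell,2^i\ell]$ to the level $\sigma_{J-i}=\delta_{2^i\ell}$. Each call uses $4\cdot2^i$ of them.

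Grouping the terms of $\mathcal S_\ell$ dyadically gives $\sum_{i\ge1}4^{-i}\delta_{2^i\ell}\le8\mathcal S_\ell$. The terms $i\le J$ add up to $T^{-2}\sum_j4^j\sigma_j$, and the term $i=J+1$ equals $\lambda/(4T^2)$. ∎

For small $c$, the lemma gives $T\ge C_0$ and (1) with $L=\lambda$ and $\mu=g/2$.

Put $\tau=4/5$, and let $n$ be minimal with $2\tau^n\le\varepsilon$. Then $n\le6\log(2/\varepsilon)\le\ell/8$. Assign the entries $1,\dots,n-1$ to the products in step 1 of Algorithm 2, in decreasing order of $b(i)$. Step $i$ receives an index at most $n/b(i)$. By (2), its level is at most $cg(\varepsilon+e^{-8b(i)})$.

The matrix $D$ has an eigenvalue $d_1\in[1,2]$ on $u$, and its other eigenvalues are at least $3$. Orient $u$ so that $u^\top v_0>0$, and put $s_i=Dv_i$. We prove by induction that
$$\|v_i\|=1,\qquad u^\top v_i>0,\qquad h_i:=\tan\theta(s_i)\le2\tau^i.\tag{9}$$
These properties imply $\tan\theta(v_i)\le\frac23h_i$, $u^\top v_i\ge\frac23$ and $\|v_i-u\|\le2\tau^i$. The case $i=n$ proves the theorem.

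For $i=1$, the bound $\|D\,\mathrm{Res}(v_0)-v_0\|\le0.01$ gives $h_1<1.1$ and $u^\top\mathrm{Res}(v_0)>1/4$.

Assume (9) up to $i<n$. The estimate of $Av_i$ contains the errors from the steps $j=i,i^-,(i^-)^-,\dots$ Along this chain, the numbers $j^-$ are distinct, the numbers $b(j)$ are distinct, and $j^->i-2b(j)$. The query at step $j$ has norm at most $4\tau^{j^-}$. Since $\varepsilon<2\tau^i$, the total error is at most
$$4cg\sum_j\big(\varepsilon\tau^{j^-}+e^{-8b(j)}\tau^{i-2b(j)}\big)\le4cg(5\varepsilon+\tau^i)\le44cg\tau^i.$$
For small $c$, we get $\|\tilde s_i-s_i\|\le\tau^i/100$.

Let $v'$ be the next iterate before normalization, and let $\beta=v_i^\top s_i\ge d_1$. We have $\beta u^\top v_i\ge u^\top s_i\ge2/3$, and
$$\|(I-v_iv_i^\top)s_i\|\le\|s_i-d_1v_i\|=\|(I-d_1D^{-1})s_i\|\le h_i\,u^\top s_i.$$
Therefore $Dv'=\beta v_i+\zeta$, where
$$\|\zeta\|\le1.01\|\tilde s_i-s_i\|+0.01\,h_i\,u^\top s_i\le0.04\,\tau^i\beta\,u^\top v_i.$$
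It follows that $u^\top v'\ge0.96\,u^\top v_i>1/4$, and
$$h_{i+1}\le\frac{\frac43\tau^i+0.04\tau^i}{0.96}\le2\tau^{i+1}.\qquad∎$$

## B. Proofs of the Lower Bounds in Section 2

### B.1 Reduction to Linear Methods

A linear method can be run on any matrix and starting vector $x$. Without noise, it returns $P(A)x$ for a real polynomial $P$. Put $\Lambda=\lambda-g$. A *tail run* is a run on a symmetric matrix $A'$ with spectrum in $[0,\Lambda]$, from a unit vector, with noise allowed by the budget. We may also use Hermitian matrices on complex spaces, regarded as real spaces of twice the dimension.

**Lemma B.1.** *Under the hypothesis of Theorem 2.3, some linear method with the same budget has an output of norm less than $2\varepsilon|P(\lambda)|$ in every tail run.*

*Proof.* Fix the order of levels used by the given method. Suppose that every constant coefficient array $\mathsf c$ has a *bad* tail run, meaning one whose output has norm at least $2\varepsilon|P(\lambda)|$.

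A bad run $(A',x,\xi_t)$ yields the instance $A=\lambda\oplus A'$, $v_0=(1\oplus x)/\sqrt2$, with admissible noise $(0\oplus\xi_t)/\sqrt2$. On this instance the output is zero or has $\tan\theta\ge2\varepsilon$. Let $\Gamma(\mathsf c)$ be the set of Gram matrices of $v_0$ and the $N$ answers obtained in this way.

The set $\Gamma(\mathsf c)$ is convex, because the direct sum of two bad runs with weights $\sqrt\alpha$ and $\sqrt{1-\alpha}$ is bad. The map $\Gamma$ has a closed graph. Indeed, $A'$ can be compressed to the span of $x$, the answers and the errors without changing the run. This span has dimension at most $2N+1$, so limits of runs exist by compactness.

Let $\mathsf c(G)$ be the coefficients that the given method selects from the leading blocks of a Gram matrix $G$. Set $R_0=1$. If the first $t$ diagonal entries of $G$ are bounded by $R_0,\dots,R_{t-1}$, continuity bounds the coefficients of query $t$. In any run with those coefficients whose earlier vectors obey the same bounds, the squared norm of answer $t$ is at most some $R_t$. Hence $G\mapsto\Gamma(\mathsf c(G))$ maps the compact convex set $\{G\succeq0:G_{tt}\le R_t\ \forall t\}$ into itself.

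Kakutani's theorem states that a self-map of a compact convex set with nonempty convex values and closed graph has a fixed point. So $G\in\Gamma(\mathsf c(G))$ for some $G$. By induction on $t$, the given method uses the coefficients $\mathsf c(G)$ on the associated instance. It therefore fails there, a contradiction. ∎

Fix such a linear method and divide its output by $2\varepsilon P(\lambda)$. In the variable $B=\Lambda I-A'$, its noiseless queries are $Q_t(B)x$ and its noiseless output is $Q(B)x$, for polynomials $Q_t$ and $Q$. Every tail run now has output of norm less than $1$. In particular,
$$|Q|<1\ \text{ on }[0,\Lambda],\qquad Q(-g)=\frac1{2\varepsilon}.$$

### B.2 Perturbations Invisible to Accurate Queries

**Lemma B.2.** *Let $\omega_1,\dots,\omega_n$ lie in the open upper half-plane, and let $\mathcal F\subset\mathbb C^n$ be finite. Suppose that $\epsilon>0$ and $\sum_j\operatorname{Im}\omega_j<\epsilon(n-|\mathcal F|)$. Then there are a Hermitian matrix $H$, a matrix $E$ with $\|E\|\le\epsilon$, and vectors $c_j$, not all zero, such that*
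$$(H+E)c_j=\omega_jc_j\quad\text{for all }j,\qquad E\sum_ja_jc_j=0\quad\text{for all }a\in\mathcal F.$$

*Proof.* Let $\Omega=\operatorname{diag}(\omega_j)$. We claim that $(G_0+G_1)\Omega-\mathrm i\epsilon G_1$ is Hermitian for some $G_0,G_1\succeq0$ with $\operatorname{tr}(G_0+G_1)=1$ and $\operatorname{range}G_1\subset\mathcal F^\perp$.

Otherwise, the imaginary parts of these matrices form a compact convex set that misses $0$. Let $X$ be a Hermitian matrix having positive trace pairing with all of them, and put $Y=(\Omega X-X\Omega^*)/(2\mathrm i)$. Testing rank-one $G_0$ and $G_1$ gives
$$Y\succ0,\qquad v^*Yv>\epsilon\,v^*Xv\quad\text{for }0\ne v\in\mathcal F^\perp.$$
Then $X=2\int_0^\infty e^{\mathrm it\Omega}Ye^{-\mathrm it\Omega^*}dt\succ0$. The positive definite matrix $X^{-1/2}YX^{-1/2}$ has at least $n-|\mathcal F|$ eigenvalues above $\epsilon$. But its trace is $\sum_j\operatorname{Im}\omega_j$. This contradiction proves the claim.

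Now let
$$Z=\begin{pmatrix}G_0^{1/2}\\G_1^{1/2}\end{pmatrix},\qquad E=\mathrm i\epsilon\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad F=Z\Omega-EZ.$$
The matrix $Z^*F$ is Hermitian. If $Za=0$, then $Fa=Z\Omega a$ lies in the range of $Z$, while $Z^*Fa=F^*Za=0$. Hence $Fa=0$. The map $Za\mapsto Fa$ is thus well defined and symmetric, so it extends to a Hermitian matrix $H$. Take $c_j$ to be the columns of $Z$. For $a\in\mathcal F$, we have $G_1a=0$ and hence $EZa=0$. ∎

Let $\varphi=\log^+|Q|$. This function is subharmonic and vanishes near $[0,\Lambda]$. It is the average of $\log|Q-\zeta|$ over $|\zeta|=1$. Its Riesz measure $\varrho$ is therefore the average of the counting measures of the roots of $Q-\zeta$. With $\arg z\in(0,2\pi)$, set
$$n(R)=\varrho\{|z|\le R\},\qquad\nu(R)=\int_{|z|\le R}\sin\frac{\arg z}2\,d\varrho.$$

**Lemma B.3.** *For $0<R\le\Lambda/4$ and $0\le\delta\le4R$,*
$$\nu(R)\ge\frac\delta{8R}\big(n(R)-2K(\delta)\big),\tag{10}$$
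$$\max_{|z|\le R}\varphi(z)\le2K(2R).\tag{11}$$

*Proof.* For (10), we may assume $\delta>0$. It suffices to treat each $\zeta$ for which $Q-\zeta$ has simple roots, since this excludes finitely many values. Let $z_1,\dots,z_n$ be its roots in $|z|\le R$, and let $\phi_j=\arg z_j$. Define
$$f(\omega)=\frac{4R\omega^2}{1+\omega^2}=4R+2\mathrm iR\Big(\frac1{\omega-\mathrm i}-\frac1{\omega+\mathrm i}\Big).$$
Since $z_j\notin[0,4R]$, there is $\omega_j$ in the open upper half-plane with $\omega_j^2=z_j/(4R-z_j)$, that is, $f(\omega_j)=z_j$. We have $|\omega_j|\le3^{-1/2}$ and $|\arg(4R-z_j)|\le\frac13|\sin\phi_j|$ for the principal argument. Hence
$$\operatorname{Im}\omega_j\le3^{-1/2}\Big(\sin\frac{\phi_j}2+\frac{|\sin\phi_j|}6\Big)\le\sin\frac{\phi_j}2.$$

Suppose that (10) fails for these roots. Apply Lemma B.2 with $\epsilon=\delta/(8R)\le1/2$. Let $\mathcal F$ consist of the two vectors $\big(Q_t(z_j)/(\omega_j\pm\mathrm i)\big)_j$ for each query $t$ of level below $\delta$. Put $B=f(H)$ and $\tilde B=f(H+E)$. Then $B$ is Hermitian with spectrum in $[0,4R]\subset[0,\Lambda]$. The identity
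$$(H+E\pm\mathrm i)^{-1}-(H\pm\mathrm i)^{-1}=-(H\pm\mathrm i)^{-1}E\,(H+E\pm\mathrm i)^{-1}$$
shows that $\|\tilde B-B\|\le8R\epsilon=\delta$. It also shows that $\tilde B-B$ annihilates $\sum_jQ_t(z_j)c_j$ for each query $t$ of level below $\delta$.

The vector $x=\sum_jc_j$ is nonzero, because the $\omega_j$ are distinct. Scale it to unit length, start from it, and answer all queries using $\tilde B$. Query $t$ is $\sum_jQ_t(z_j)c_j$, so this is a tail run for $B$. Its output is $\sum_jQ(z_j)c_j=\zeta x$, which has norm $1$. This is a contradiction.

For (11), fix $|z|\le R$ and consider scalar runs with $B=b\in[0,R]$. Answer queries of level below $2R$ exactly, and all others as if $B=z$. The output is a polynomial in $b$ of degree at most $K(2R)$. It is bounded by $1$ on $[0,R]$ and equals $Q(z)$ at $b=z$. Bernstein's lemma bounds such a polynomial by $(3+\sqrt8)^{K(2R)}$ in the ellipse $|b|+|b-R|\le3R$, and $\log(3+\sqrt8)<2$. ∎

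### B.3 Proof of Theorem 2.3

**Step 1: circular means.** For $R\le\Lambda/4$, let
$$\Psi(R)=\frac1{2\pi}\int_0^{2\pi}\varphi(Re^{\mathrm i\phi})\sin\frac\phi2\,d\phi.$$
In the disc $|z|<R$ slit along the positive axis, $\varphi$ is at most the harmonic function with the same boundary values. That function is $\sum_{j\ge1}a_j(r/R)^{j/2}\sin(j\phi/2)$, where $|a_j|\le2j\Psi(R)$ because $|\sin(j\phi/2)|\le j\sin(\phi/2)$. Therefore
$$\varphi(z)\le8\sqrt{|z|/R}\;\Psi(R)\qquad(|z|\le R/4).\tag{12}$$
The mean of $\varphi$ is at least $\Psi(R)$ on $|z|=R$, and at most $\Psi(R)/2$ on $|z|=R/256$. By Jensen's formula, the difference of these means is at most $n(R)\log256$. Hence $n(R)\ge\Psi(R)/12$.

Let primes denote derivatives in $t=\log R$. Integrating the Laplacian of $\varphi$ against $\sin(\phi/2)$ gives $\Psi''-\Psi/4=\nu'$ in the sense of distributions. There are no boundary terms, since $\varphi$ vanishes near the slit. Let $\Phi=\int_{-\infty}^t\Psi\,dt$ and $W_\pm=\Psi\pm\Phi/2$. These functions vanish for small $R$ and satisfy
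$$W_\pm'=\pm W_\pm/2+\nu.$$
In particular $W_-\ge0$, so $\Psi\le W_+\le2\Psi$.

Put $x(R)=W_+(R)/96$. The preceding bounds and (11) give
$$x'=\frac x2+\frac\nu{96},\qquad n(R)\ge4x,\qquad K(2R)\ge x.$$
Taking $z=-g$ and $R=4g$ in (12) gives $x(4g)\gtrsim\log\frac1{2\varepsilon}\gtrsim\ell$.

**Step 2: summing over scales.** Write $\delta(x)=\delta_{\lceil x\rceil}$, and let $4g\le R\le\Lambda/4$. Since $K(2R)\ge x$, we have $\delta(x)<2R$. Since $K(\delta(x))<x$, inequality (10) gives $\nu\ge x\delta(x)/(4R)$. Thus
$$2x'\ge(1+\epsilon)x,\qquad\epsilon=\frac{\delta(x)}{192R}\le1.$$
This implies $2x'-x\ge2x'\epsilon/(1+\epsilon)\ge\epsilon x'$. Consequently, almost everywhere,
$$-\Big(\frac R{x^2}\Big)'=\frac{R(2x'-x)}{x^3}\ge\frac{\delta(x)\,x'}{192\,x^3}.$$
Integrate, and write $x_0=x(4g)$ and $x_1=x(\Lambda/4)$:
$$\frac1{192}\int_{x_0}^{x_1}\frac{\delta(x)}{x^3}\,dx+\frac\Lambda{4x_1^2}\le\frac{4g}{x_0^2}\lesssim\frac g{\ell^2}.$$
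The second term on the left controls the integral over $x\ge x_1$, because $\delta(x)\le\lambda\lesssim\Lambda$. For $x\le x_0$, we have $\delta(x)<8g$. Since $\ell\ge2$,
$$\sum_{m\ge\ell}\frac{\delta_m}{m^3}\le\int_{\ell-1}^\infty\frac{\delta(x)}{x^3}\,dx\lesssim\frac g{\ell^2}.$$
This proves $\mathcal S_\ell\lesssim g$.

**Step 3: the first $\ell$ entries.** Fix $m\le\ell$ with $\delta_m>0$, and let $\delta=\min\{\delta_m,g/4\}$. On coordinates $0,\dots,m$, let
$$A_0=\operatorname{diag}(\lambda-g/4,\ \lambda-5g/4,\dots,\lambda-5g/4).$$
Let $A$ be $A_0$ plus $\delta/2$ times the adjacency matrix of the path, and let $v_0$ be the zeroth basis vector. Then $\|A-A_0\|\le\delta$. The top eigenvector is positive, and its eigenvalue equation gives
$$\tan\theta(v_0)\le\frac{\delta/2}{g-\delta}\le1,\qquad u_j\ge\frac{2\delta}{5g}\,u_{j-1}\quad(1\le j\le m).$$
By Weyl's inequality, this is an instance.

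Answer queries of level at least $\delta$ using $A_0$, and the others exactly. There are at most $m-1$ exact answers, and each enlarges the support by at most one coordinate. The output therefore vanishes at coordinate $m$, and $\varepsilon\ge u_m\ge(\delta/5g)^m$. Finally, $\delta_m\le2\mathcal S_\ell\lesssim g$, so $\delta_m\lesssim\delta\le5g\varepsilon^{1/m}$. ∎

### B.4 Proof of Proposition 2.4

Let $n=K(\delta)$. Let $T_n$ be the Chebyshev polynomial of $[0,\delta-g]$, with extremal points $t_0,\dots,t_n$ (any one point if $n=0$). The associated Lagrange polynomials satisfy $\sum_j|L_j(\delta)|=T_n(\delta)$. Put $\pi_j=|L_j(\delta)|/T_n(\delta)$. By Cauchy–Schwarz, every polynomial $P$ of degree at most $n$ satisfies
$$P(\delta)^2\le T_n(\delta)^2\sum_j\pi_jP(t_j)^2.$$

Let $\mathsf J$ be the Jacobi matrix of the measure with mass $1/2$ at $\delta$ and mass $\pi_j/2$ at $t_j$. In high dimension, take $A=(\lambda-\delta)I+O\mathsf JO^\top$, where $O$ has orthonormal columns $o_0=v_0,\dots,o_{n+1}$. Answer a query $x$ of level at least $\delta$ by $(\lambda-\delta)x$.

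For the other queries, use the resisting oracle of Nemirovski & Yudin (1983). When the $t$-th one arrives, choose $o_t$ orthogonal to the first $t$ of them. All later columns will also be orthogonal to these queries. Since $\mathsf J$ is tridiagonal, this determines the exact answer. At the end, choose the remaining columns orthogonal to these queries and to the output $v$.

Then $O^\top v=P(\mathsf J)O^\top v_0$ with $\deg P\le n$, so
$$\varepsilon\ge\tan\theta(v)\ge1/T_n(\delta)\ge e^{-O(n\sqrt{g/\delta})}.$$
This proves the first claim. Since $K(\delta_m)<m$, it implies $\delta_m\lesssim\min\{\lambda,g(m/\ell)^2\}$ for $m\ge\ell$. Summing gives the second claim. ∎

## C. Proofs for Section 3

### C.1 Proof of Corollary 3.1

Proposition 2.4 with $\delta=\lambda$ gives $N\gtrsim\ell/\sqrt\Delta$ for every successful budget.

(a) The budget (4) costs $O(N+\ell\log N)=O(N+\ell\log\ell)$. Conversely, by Theorem 2.3, the first $\ell$ entries cost at least $\sum_{m\le\ell}\frac1m\log\frac1\varepsilon-O(\ell)$. Combine this with the bound on $N$.

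(b) Take $N=\lceil C/\sqrt\Delta\rceil$ with $C$ large, and then a small constant $\alpha$. Use the following budgets:

- for $a<1/2$, take $\delta_m=\alpha\lambda(m/N)^r$ with $2<r<1/a$;
- for $a=1/2$, take $\delta_m=\alpha gm^2/\log N$;
- for $a>1/2$, take $\delta_m=\alpha gm^r$ with $1/a<r<2$.

Direct summation gives (2), (3) and the stated costs. For $a\ne1/2$, the lower bounds follow from $N\gtrsim\Delta^{-1/2}$ and $\delta_1\lesssim g$. For $a=1/2$, combine Theorem 2.3 with Hölder's inequality:
$$\sum_{m=1}^N\frac1m\le\Big(\sum_{m\le N}\frac{\delta_m}{m^3}\Big)^{1/3}\Big(\sum_{m\le N}\delta_m^{-1/2}\Big)^{2/3}\lesssim g^{1/3}\Big(\sum_{m\le N}\delta_m^{-1/2}\Big)^{2/3}.\qquad∎$$

### C.2 Proof of Theorem 3.2

We combine shift-and-invert with deflation, as in Allen-Zhu & Li (2016), and the range finder of Halko et al. (2011). We use two standard facts.

- For symmetric $X,Y$ and Lipschitz $f$, we have $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$.
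- A standard Gaussian $k\times k$ matrix has inverse of norm at least $t$ with probability at most $2.35\sqrt k/t$ (Sankar et al., 2006).

Put $a=\lambda-g$, $t_i=a+2^{i-1}g$ and $\iota=g\varepsilon/16$. Let $i_*\le q$ be minimal with $t_{i_*}\ge\bar\lambda$. Starting from $Z_{i_*}=0$, we construct explicit symmetric matrices $Z_i$ such that
$$\|A-Z_i-\min(A,t_i)\|_F\le(i_*-i)\,\iota/i_*.\tag{13}$$

**Applying a resolvent.** Given $Z_i$ with $i\ge1$, let $s=2^{i-1}g$, $A'=A-Z_i$ and $B=(a+2s)I-A'$. By (13), $0\preceq B\preceq(a+3s)I$. The matrix $R=s(B+sI)^{-1}$ satisfies $\|R\|\le1$ and $\lambda_{k+1}(R)\le s/(3s-\iota)\le0.35$.

Lemma A.1 gives $T^{-2}(a+3s+\sum_j4^j\sigma_j)\le128cs$. So Proposition 2.1 applies with $\mu=s$ when $c$ is small.

To apply $R$ to $v$, run $q$ steps of iterative refinement on $(B+sI)o=v$, starting from $o=0$. Compute each residual with a product of level at most $ge^{-2q}$, and each correction with Algorithm 1. If the true residual has norm $r_j$, then $\|o\|\le(\|v\|+r_j)/s$, and so $r_{j+1}\le r_j/50+2e^{-2q}\|v\|$. We obtain $Rv$ within $4e^{-2q}\|v\|$. Repeating this $q$ times applies $F=R^q$ within $0.35^q\|v\|$.

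**Approximating $F$.** Draw a fresh Gaussian $d\times k$ matrix $G$ and compute $Y\approx FG$. Let $O$ have $k$ orthonormal columns whose span contains the range of $Y$. Let $V$ hold top-$k$ eigenvectors of $F$. From
$$FVV^\top=(FVV^\top G)(V^\top G)^{-1}V^\top,\qquad\|FVV^\top G-Y\|\le2\cdot0.35^q\|G\|_F,$$
we get
$$\|(I-OO^\top)F\|\le0.35^q\big(1+2\|G\|_F\|(V^\top G)^{-1}\|\big).$$
Apply $F$ approximately to $O$, and let $\tilde F$ be the symmetrized estimate of $OO^\top FOO^\top$. By the Gaussian bound and Markov's inequality, with probability at least $1-p/i_*$,
$$\|\tilde F-F\|_F\le(2di_*/p)^{O(1)}\,0.35^q.$$

**Deflating.** Let $f(y)=s(2.5-y^{-1/q})_+$ for $y>0$, and $f(y)=0$ otherwise. Then $f(F)=(A'-t_{i-1}I)_+$ and $\operatorname{Lip}(f)\le2.5s\cdot0.4^{-q}$. Set $Z_{i-1}=Z_i+f(\tilde F)$. For $C$ large,
$$\|A-Z_{i-1}-\min(A',t_{i-1})\|_F=\|f(F)-f(\tilde F)\|_F\le\bar\lambda\,(2di_*/p)^{O(1)}(7/8)^q\le\iota/i_*.$$
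Since $\min(\cdot,t_{i-1})$ is 1-Lipschitz, (13) follows for $i-1$.

**Output.** The matrix $Z_0$ is within $\iota$ of $(A-t_0I)_+$. The range of the latter is the top-$k$ eigenspace of $A$, and its nonzero eigenvalues are at least $g/2$. Return top-$k$ eigenvectors $X$ of $Z_0$. Projecting their eigenvalue equation onto the orthogonal complement of that eigenspace gives
$$\sin\theta_k(X)\le\frac{\iota}{g/2-\iota}\le\varepsilon.$$

The algorithm makes at most $i_*\cdot2k\cdot q^2\le\ell/8$ calls of Algorithm 1, and at most as many accurate products. The budget covers these by Lemma A.1 and the hypothesis on $\delta_\ell$. A union bound over the $i_*$ stages completes the proof. ∎
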